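# A Short Proof of Jain's Theorem on Reflective Inductive Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Answering two questions of Grieser, Jain showed that some class of functions has a finite learner with reflection but no consistent learner with optimistic reflection. We give a short proof of this theorem using a class of computation traces. The class is defined without reference to learners, and the proof does not use the recursion theorem.

*Key words:* Inductive Inference, Finite Learning, Consistency, Reflection.

## 1 Introduction

In Gold's model of inductive inference [Gol67], a learner reads the graph of a recursive function and conjectures programs for it. It succeeds in the sense of **Ex** if its conjectures stabilize on a correct program, and in the sense of **Fin** if it makes just one conjecture and that conjecture is correct. A consistent learner [Bār74,BB75] may revise its conjecture, but each conjecture has to agree with the data read so far.

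These criteria do not ask the learner to notice data that it cannot handle. The reflecting learners of Jantke [Jan95] and Grieser [Gri08] do notice such data. They come with a second algorithm that accepts or rejects the data, and whose verdict is correct in the limit. The reflection is *optimistic* if it never rejects data from a function that the learner identifies.

Grieser asked whether finite learning with reflection can always be replaced by consistent learning with optimistic reflection. Jain [Jai09] showed that it cannot, and his is the only earlier proof known to us. For every candidate learner and reflection function, he uses the parameterized recursion theorem to build a self-describing function in stages, with values chosen to exceed its own earlier running times. To obtain reflection, he shows that the total functions so built lie in two auxiliary classes, each with a membership test in the limit.

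In this note we instead let an arbitrary program run repeatedly on the record of its earlier runs. In this record, a value supplied by the program is followed either by the running time or by zeros forever. One bounded simulation gives the reflection function, and any supposed consistent learner with optimistic reflection fails on the record of one total search program. No program needs to know its own index or running time, and no auxiliary classes are needed.

We retain two ideas from [Jai09]: later values bound earlier computations, and the opponent is forced either to change its mind or to reject. Forcing a mind change from a consistent learner by offering two different next values is classical (see [ZZ08]). Running a program found in the data on those same data resembles the self-learning classes of Case and Kötzing [CK10]. Leaving the last value unchecked resembles the delayed consistency of Akama and Zeugmann [AZ08].

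## 2 Notation and Preliminaries

We write $N$ for $\{0,1,2,\ldots\}$ and $\langle\cdot,\cdot\rangle$ for a computable bijection from $N\times N$ to $N$. Fix an acceptable numbering $\varphi$ of the partial recursive functions [Rog67] and a complexity measure $\Phi$ for it [Blu67]. We call $\Phi_e(x)$ the running time of $\varphi_e(x)$. It is defined exactly when $\varphi_e(x)$ is, and the relation $\Phi_e(x)\le m$ is decidable. The symbol $\downarrow$ means "is defined".

A *sequence for* a total function $f:N\to N$ is an infinite list of all the pairs $(x,f(x))$, in any order and possibly with repetitions. The function $f$ need not be recursive. As in the proof in [Jai09], these are the infinite input sequences under consideration (see also Remark 7). SEQ is the set of their finite initial segments. A *learner* is a partial computable map from SEQ to $N\cup\{?\}$.

A finite or infinite string $a_0a_1\ldots$ of numbers is identified both with the function $x\mapsto a_x$ and with the *canonical* sequence $(0,a_0),(1,a_1),\ldots$. Juxtaposition denotes concatenation, $|\sigma|$ is the length of $\sigma$, and $\preceq$ is the initial segment relation. We write $f[n]$ for $f(0)\ldots f(n-1)$. Finite strings are given to programs through a fixed computable coding.

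**Definition 1** [Gol67] (a) A learner $M$ **Ex**-*identifies* $f$ if, along every sequence for $f$, its outputs are all defined and converge to a program for $f$.

(b) $M$ **Fin**-*identifies* $f$ if, in addition, along every such sequence its first output other than ? is never changed.

**Definition 2** [Bār74,JB81] (a) $M$ **Cons**-*identifies* $f$ if it **Ex**-identifies $f$ and, for every $\sigma\in\mathrm{SEQ}$ consisting of pairs from $f$, $M(\sigma)$ is a program with $\varphi_{M(\sigma)}(x)=y$ for all $(x,y)$ in $\sigma$.

(b) $\mathcal R$**Cons**-identification is **Cons**-identification by a total learner.

For each of these criteria $\mathbf I$, let $\mathbf I(M)$ be the class of all functions that $M$ $\mathbf I$-identifies. The next two definitions are relative to a fixed $M$ and $\mathbf I$.

**Definition 3** [Gri08] A finite or infinite sequence is *acceptable* if all its pairs belong to a single function in $\mathbf I(M)$. A finite sequence is *unacceptable* if it is not acceptable. An infinite sequence is *unacceptable* if one of its finite initial segments is.

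**Definition 4** [Jan95,Gri08] (a) A *reflection function* for $M$ is a total computable $R:\mathrm{SEQ}\to\{0,1\}$ that converges to 1 on every acceptable infinite sequence and to 0 on every unacceptable one. We say that $R$ *rejects* $\sigma$ if $R(\sigma)=0$.

(b) $R$ is *optimistic* if it rejects no acceptable finite sequence.

(c) A class $\mathcal C$ is in **I-Refl** if $\mathcal C\subseteq\mathbf I(M)$ for some learner $M$ that has a reflection function. It is in **I-oRefl** if this holds with an optimistic reflection function.

## 3 Main Result

**Theorem 5** [Jai09] **Fin-Refl** $-$ **Cons-oRefl** $\neq\emptyset$.

Proof. The *trace* $\psi_e$ of a program $e$ is the string built by starting with the one-entry string $\sigma=e$ and repeating the following round.

> Compute $\varphi_e(\sigma)=\langle b,c\rangle$.
>
> If $c=0$, append to $\sigma$ the two entries $b$ and $\Phi_e(\sigma)$, in this order.
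>
> If $c\ne0$, append $b\,0^\infty$ and stop.

If a computation diverges, $\psi_e$ is the finite string built so far. By the s-m-n theorem there is a recursive $h$ with $\varphi_{h(e)}=\psi_e$. Let $\mathcal C$ be the class of infinite traces. Thus a total function $f$ is in $\mathcal C$ iff $f=\psi_{f(0)}$.

*We first show that $\mathcal C\in$* **Fin-Refl**. Let the learner $L$ output ? until a pair $(0,e)$ appears, and $h(e)$ from then on. Then $\mathbf{Fin}(L)$ is exactly $\mathcal C$.

Let $\psi_e^m\preceq\psi_e$ be the trace obtained when computations with running time above $m$ are treated as divergent. The relation $\tau\preceq\psi_e^m$ is decidable, by simulating at most $|\tau|$ rounds. Define a total computable $Q$ as follows. If the input has no value at argument 0, output 0. Otherwise let $f(0),\ldots,f(n)$ be the longest initial run of values that it supplies, and output 1 iff
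$$f[n]\preceq\psi_{f(0)}^m,\qquad\text{where } m=\max\{n,f(0),\ldots,f(n)\}.$$
The last value $f(n)$ enters the time bound but is not itself checked.

Along any sequence for a total function $f$, the number $n$ tends to infinity. If $f\notin\mathcal C$, then $f[n]\not\preceq\psi_{f(0)}$ for all large $n$, so $Q$ converges to 0. If $f\in\mathcal C$, then each non-stopping round that contributes to $f[n]$ records its running time among $f(0),\ldots,f(n)$. The stopping round, if there is one, has running time at most $n$ once $n$ is large. So in this case $Q$ converges to 1. Hence $Q$ is a reflection function for $L$.

*We now show that $\mathcal C\notin$* **Cons-oRefl**. Suppose that $\mathcal C\subseteq\mathbf{Cons}(M)$ and that $R$ is an optimistic reflection function for $M$. For every finite string $\sigma$ there is a $b\in\{0,1\}$ such that

(0) $M(\sigma b){\downarrow}\ne M(\sigma){\downarrow}$, or

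(1) $R(\sigma b\,0^k)=0$ for some $k\in N$.

Indeed, suppose that (1) fails for both values of $b$. Then $R$ converges to 1 on $\sigma b\,0^\infty$, so all finite initial segments of this sequence are acceptable. Consistency gives $M(\sigma){\downarrow}$ and $\varphi_{M(\sigma b)}(|\sigma|)=b$ for both $b$. Thus $M(\sigma0)\ne M(\sigma1)$, and one of the two differs from $M(\sigma)$.

Both conditions are recursively enumerable. Let $e$ be a program that, on input $\sigma$, searches for $b,c\in\{0,1\}$ such that $b$ satisfies condition $(c)$, and outputs $\langle b,c\rangle$. The search always succeeds, so $\psi_e$ is infinite and belongs to $\mathcal C\subseteq\mathbf{Cons}(M)$.

If some round of $\psi_e$ stops, then by (1) $R$ rejects an initial segment of $\psi_e$, contradicting optimism. If no round stops, then by (0) $M$ changes its mind in every round, contradicting its convergence on $\psi_e$. ∎

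As in [Jai09], the positive half holds for data in arbitrary order, while the negative half uses only canonical sequences. Jain's corollary, which completes the answer to Grieser's questions, follows with the same class.

**Corollary 6** [Jai09] The following are nonempty:

(a) **Fin-Refl** $-$ $\mathcal R$**Cons-oRefl**,

(b) $\mathcal R$**Cons-Refl** $-$ **Cons-oRefl**,

(c) $\mathcal R$**Cons-Refl** $-$ $\mathcal R$**Cons-oRefl**.

Proof. Replace each output ? of $L$ by a program for the finite function read so far. The resulting learner is total and **Cons**-identifies exactly $\mathcal C$, so $Q$ is a reflection function for it. Thus $\mathcal C\in\mathcal R$**Cons-Refl**. Since $\mathcal R$**Cons-oRefl** $\subseteq$ **Cons-oRefl**, the class $\mathcal C$ lies in all three differences. ∎

The following remark concerns only the definitions and is not used above.

**Remark 7** The convention that infinite inputs list total functions cannot be dropped. If reflection functions also had to converge to 0 on infinite lists of finitely many pairs with an unacceptable initial segment, no class would witness the theorem.

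To see this, let a finite learner $L'$ have such a reflection function $Q'$. Fix $\sigma$ with $L'(\sigma)=p\in N$. For each $(x,y)$, run in parallel the test $\varphi_p(x)=y$ and a search for an extension of $\sigma$ by copies of $(x,y)$ that is outside SEQ or is rejected by $Q'$. At least one succeeds. The pairs for which the test succeeds first therefore form a partial function $\theta_\sigma$ whose graph is decidable, uniformly in $\sigma$.

For each $f\in\mathbf{Fin}(L')$ there is a $\sigma$ from $f$ on which $L'$ conjectures $f$ and which has no rejected extension by data from $f$. Otherwise $Q'$ would reject infinitely often on some sequence for $f$; this is the locking argument of [BB75]. For this $\sigma$ we have $\theta_\sigma=f$. Now list the $\theta_\sigma$ together with the eventually zero functions, and always conjecture the first listed function that contains the data. This learner **Cons**-identifies every function in $\mathbf{Fin}(L')$, and every finite sequence is acceptable for it. The constant 1 is then an optimistic reflection function.
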